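# Limits of Kullback–Leibler Model Selection for Random Designs when $p$ Is Close to $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The criterion RAICc of Tian, Hurvich and Simonoff gives an unbiased estimate of the Kullback–Leibler (KL) discrepancy of a linearly restricted regression with Gaussian random predictors. We determine how far it can be improved as a selection rule. We consider nested maximum likelihood fits, with all Gaussian parameters unknown. A rule is judged by its regret, the worst-case excess of its expected discrepancy per observation over that of the best candidate.

Suppose that $d=n-p=n^{\delta+o(1)}$ with $0<\delta<1$. Then the regret of RAICc has order $(n/d)^2\sqrt{(\log n)/d}$, and no criterion that adds a deterministic penalty to the log residual sum of squares achieves a smaller order. The smallest regret over all selection rules is
$$
(2+o(1))\,\frac nd\sqrt{\frac{\log\min\{d,\,n^2/d^2\}}{d}},
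$$
which is smaller by a factor of order $n/d$. It is attained by an explicit random perturbation of RAICc. It follows that a penalized criterion can have vanishing regret exactly when $n-p\gg n^{4/5}(\log n)^{1/5}$, and that some rule has vanishing regret exactly when $n-p\gg n^{2/3}(\log n)^{1/3}$. Both upper bounds extend, up to constants, to polynomially long lists of general linear restrictions.

*Keywords:* Information criteria; Minimax regret; RAICc; Random-X; Stein's equation

## 1 Introduction

### 1.1 Linear restrictions under random-X

Let $y=X\beta_0+\epsilon$, where the $n$ rows of $X$ are independent $N_p(0,\Sigma_0)$ vectors, $\epsilon\sim N(0,\sigma_0^2I_n)$ is independent of $X$, and $p\le n-1$. The parameters $(\beta_0,\sigma_0^2,\Sigma_0)$ are unknown. Equivalently, the covariance matrix $\Gamma$ of a row of $(X,y)$ is an arbitrary positive definite matrix.

A *candidate* $v$ is a nonrandom system of restrictions $R\beta=r$, with $R$ of full row rank. It has $k_v=p-\operatorname{rank}(R)$ free coefficients and $d_v=n-k_v$ residual degrees of freedom. Write $\hat\beta_v$ for its least squares estimate and $\mathrm{RSS}_v$ for its residual sum of squares, and put
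$$
Q_v=\sigma_0^2+(\hat\beta_v-\beta_0)^T\Sigma_0(\hat\beta_v-\beta_0),\qquad Z_v=nQ_v/\mathrm{RSS}_v .
$$
Tian, Hurvich and Simonoff (2020) assess the maximum likelihood fit by twice its KL divergence on a new sample of size $n$. After dividing by $n$ and dropping terms shared by all candidates, this loss is
$$
L_v=\log(\mathrm{RSS}_v/n)+Z_v .
$$
On the same scale their criterion is
$$
J_v=\frac{\mathrm{RAICc}(v)}n=\log(\mathrm{RSS}_v/n)+A_v,\qquad A_v=\frac{n(n-1)}{(d_v-1)(d_v-2)} .
$$
We always require $d_v\ge3$, since otherwise $EL_v$ is infinite. The *nested list* consists of the regressions on the first $k$ predictors, $0\le k\le\min(p,n-3)$. We index its members by $k$.

### 1.2 From unbiasedness to regret

A *selector* $\hat v$ is any rule, possibly randomized, that chooses a candidate after seeing $(X,y)$. Its *regret* is
$$
\operatorname{Reg}(\hat v)=\sup_\Gamma\Big\{EL_{\hat v}-\min_vEL_v\Big\}.
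$$
A *penalized criterion* on the nested list minimizes $\log\mathrm{RSS}_k+a_k$, where the real numbers $a_k$ may depend on $n$ and $p$ but not on the data. AIC, AICc, BIC, FPE, GCV, $\mathrm S_p$ and RAICc all select in this way.

Tian et al. (2020) stress that estimating the test error and selecting a good model are different tasks. In their simulations RAICc is among the best selectors, and the differences between selectors are largest when $p$ is close to $n$. We ask how much can be gained in that regime, first by changing the penalty and then by any means.

### 1.3 Earlier work

RAICc is the random-X counterpart of AICc (Hurvich and Tsai, 1989). DelSole and Tippett (2021) give a correction for a mixture of fixed and random predictors. Matsuda (2022) improves on AICc as an estimator of the realized loss. These results concern the estimation of a discrepancy.

For squared error, selection under Gaussian random designs was analysed by Breiman and Freedman (1983) and Leeb (2008, 2009), whose work is the closest to ours. Summing the bound of Leeb (2009, Theorem 3.1) over a nested list shows that a variant of GCV selects a model whose squared prediction error is within a factor $1+o_P(1)$ of the best, provided only that $n-p\to\infty$.

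For fixed designs, Shibata (1986) chooses a penalty by minimax regret, and Kneip (1994) and Bellec and Yang (2020) bound the squared error regret for ordered families. Baraud, Giraud and Huet (2009) give risk bounds when the variance is unknown. We know of no earlier regret bound for RAICc, and of no minimax result for selection under the loss $L_v$.

### 1.4 The contribution of this paper

Most of our statements use the following condition on an integer sequence $d=d(n)$.

**Condition 1.** $\log d/\log n\to\delta$ for some $\delta\in(0,1)$.

Throughout we write
$$
\ell=\log n,\qquad A=(n/d)^2,\qquad c=2A/d .
$$
A quantity is *negligible* if it is $O(n^{-K})$ for every $K$, and an event is negligible if its probability is. Error terms are uniform in the parameters, the selector and the penalty. The constant $C$ may change from line to line.

Section 2 shows that RAICc has the best order of regret among penalized criteria. Section 3 finds the minimax regret over all selectors, including its constant, and gives a selector that attains it. Section 4 derives the two thresholds for $n-p$, and Section 5 lists what remains open. All proofs are in the Supplemental Material.

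## 2 Penalized criteria

### 2.1 An upper bound for RAICc

Let $\sigma_v^2$ be the smallest population mean squared error among coefficient vectors that satisfy the restrictions of $v$. Put
$$
\xi_v=\log\mathrm{RSS}_v-E\log\mathrm{RSS}_v,\qquad \zeta_v=Z_v-A_v .
$$
The two distributions in the next lemma are known for variable selection (Breiman and Freedman, 1983; Leeb, 2008, Proposition 3.1). They do not require $\beta_0$ to satisfy the restrictions.

**Lemma 1.** *The variables $\mathrm{RSS}_v/\sigma_v^2\sim\chi^2_{d_v}$ and $\sigma_v^2/Q_v\sim\mathrm{Beta}((d_v+1)/2,k_v/2)$ are independent, the second being $1$ if $k_v=0$. Moreover,*
$$
E\zeta_v=0,\qquad E\zeta_v\xi_v=-2A_v/(d_v-2).
$$
*For $|t|\le d_v/4$ and $2\le q\le d_v/32$,*
$$
Ee^{t\xi_v}\le e^{Ct^2/d_v},\qquad \|\xi_v\|_q\le C\sqrt{q/d_v},\qquad \|\zeta_v\|_q\le CA_v\sqrt{q/d_v}.
$$

**Theorem 1.** *There is an absolute constant $C$ such that, for any list of $M\ge2$ candidates with $d_v\ge d\ge C\log M$,*
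$$
\operatorname{Reg}(\mathrm{RAICc})\le C\,\frac{n^2}{d^2}\sqrt{\frac{\log M}{d}} .
$$

By Lemma 1,
$$
J_v=EL_v+\xi_v,\qquad L_v=EL_v+\xi_v+\zeta_v. \tag{1}
$$
The negative covariance in that lemma explains the factor $n^2/d^2$. When a residual sum of squares is small by chance, the criterion falls slightly, while the loss rises by about $A_v$ times as much. Minimizing the criterion favours exactly these candidates.

### 2.2 A lower bound for every penalty

Both lower bounds use the following family of examples. Let $z$ be the last column of the upper triangular Cholesky factor of $(X,y)^T(X,y)$, so that $\mathrm{RSS}_k=\sum_{i>k}z_i^2$. Take $\Sigma_0=I$ and $b=(\beta_0^T,\sigma_0)^T$. Then $z=Tb$, where $T$ is the corresponding Cholesky factor for $(X,\epsilon/\sigma_0)$. By Bartlett's decomposition the entries of $T$ are independent, with $T_{ii}^2\sim\chi^2_{n-i+1}$ and standard normal entries above the diagonal.

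Choose integers $k_1<\dots<k_M$ in $[n-d-d/\ell^2,\,n-d]$ with common spacing $h$, and set $k_{M+1}=p+1$. Choose numbers $s_j$ with
$$
s_j-s_{j+1}\ge\ell^2,\qquad |s_j|\le n^3. \tag{2}
$$
Set $b_{k_{j+1}}=e^{s_j/2}$ for $1\le j\le M$, and $b_i=0$ for all other $i>k_1$. The residual variance is then constant on each *block* of candidates $k_j\le k<k_{j+1}$, and falls steeply between blocks.

Let $I_j=\{k_j+1,\dots,k_{j+1}\}$ and define the idealized observations
$$
z_i^\circ=e^{s_j/2}T_{i,k_{j+1}},\qquad i\in I_j .
$$
Write $S_j$ for the squared length and $\omega_j$ for the direction of $(T_{i,k_{j+1}})_{i\in I_j}$. All the $S_j$ and $\omega_j$ are independent, and $S_j\sim\chi^2_{\nu_j}$ with $\nu_j=n-k_j$. Finally, put
$$
\alpha_j=A_{k_j},\quad m_j=s_j+E\log(S_j/n)+\alpha_j,\quad \eta_j=\log S_j-E\log S_j,\quad \rho_j=\frac{\nu_j-2}{S_j}.
$$

**Lemma 2.** *Assume Condition 1 and $n-d\le p\le n-1$. For $j<M$ there are variables $F_j=f_j+1/S_j+\varphi_j$, not depending on $s$, with the following properties.*

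*(a) The number $f_j\ge1$ is nonrandom, $\varphi_j\ge0$ is a function of $(S_j,\omega_j)$, and $E\varphi_j\le C(h-1)/d^2$.*

*(b) Put $\Pi_j=\prod_{i<j}F_i/EF_i$. Then $\|\Pi_j\rho_j\|_2\le C$.*

*(c) Let $\hat k\ge k_1$ be a selector that uses the data only through $(z_i)_{i>k_1}$, and let $\hat\jmath$ be the block it chooses when applied to $z^\circ$. Under (2), up to a negligible error,*
$$
EL_{\hat k}-\min_{k\ge k_1}EL_k\ \ge\ E\big[m_{\hat\jmath}+\eta_{\hat\jmath}+\alpha_{\hat\jmath}(\Pi_{\hat\jmath}\rho_{\hat\jmath}-1)\big]-\min_jm_j. \tag{3}
$$

Thus the nested list contains a problem with $M$ independent noisy scores. Given a penalty, we choose the $s_j$ so that its criterion is nearly tied across the blocks.

**Theorem 2.** *Assume Condition 1 and $n-d\le p\le n-1$. Every penalized criterion on the nested list has*
$$
\operatorname{Reg}\ \ge\ (2-o(1))\,\frac{n^2}{d^2}\sqrt{\frac{\log\min\{\sqrt d,\ n^2/d^2\}}{d}} .
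$$

When $d=n-p$, Theorems 1 and 2 agree up to a constant depending on $\delta$. A change of penalty can therefore improve the regret of RAICc by at most a constant factor.

## 3 General selectors

### 3.1 A lower bound for every selector

A general selector may use all of $X$. An invariance argument of Hunt–Stein type shows that this does not help in the worst case.

**Lemma 3.** *Let $1\le k_1\le\min(p,n-3)$, and suppose that some selector on the nested list has regret at most $r_0<\infty$. Then there is a selector $\hat k\ge k_1$, using the data only through $(z_i)_{i>k_1}$, such that $EL_{\hat k}\le\min_{k\ge k_1}EL_k+r_0$ for all $\Gamma$.*

We then give the $m_j$ in (3) independent normal priors with variance close to $c$. At this variance, the evidence that a small score gives in favour of a block cancels the extra loss caused by its small residual sum of squares.

**Theorem 3.** *Assume Condition 1 and $n-d\le p\le n-1$. Every selector on the nested list has*
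$$
\operatorname{Reg}\ \ge\ (2-o(1))\,\frac nd\sqrt{\frac{\log\min\{d,\ n^2/d^2\}}{d}} .
$$

### 3.2 Perturbed RAICc

Let $G=(G_v)$ be a centred Gaussian vector, let $U$ be uniform on $(0,1)$, and let these be independent of each other and of the data. Set $\lambda=\sqrt c/\ell$ and
$$
\pi_v(a)=e^{-a_v/\lambda}\Big/\sum_ue^{-a_u/\lambda}.
$$
*Perturbed RAICc* selects $v$ with probability
$$
\pi_v\big(UJ+\sqrt{1-U^2}\,G\big). \tag{4}
$$

Averaged over $U$ and $G$, these probabilities form the gradient of the Ornstein–Uhlenbeck solution (Barbour, 1990) of Stein's equation for a smoothed minimum. We compare increments as Chatterjee (2005) does for the Sudakov–Fernique inequality. Perturbing scores before minimizing goes back to Hannan (1957), and Zhang and Ramdas (2026) use Stein's method to design algorithms for online linear optimization. Russo and Zou (2016) use randomization to limit selection bias.

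To state the bound, put $\mu_v=EL_v-\min_uEL_u$ and
$$
D_{uv}=-E(\zeta_u-\zeta_v)(\xi_u-\xi_v),\qquad \Delta_{uv}=E(G_u-G_v)^2,
$$
$$
H_{uv}=\frac1{2\lambda}\int_0^1t\,E\big[(\pi_u\pi_v)(t\mu+\sqrt{1-t^2}\,G)\big]\,dt\ \ge0 .
$$

**Lemma 4.** *Assume Condition 1 and fix $\kappa$. For any list of at most $n^\kappa$ candidates with $d_v\ge d$, the selector (4) satisfies*
$$
EL_{\hat v}-\min_vEL_v\le(1+o(1))E\max_vG_v+O(\sqrt c)+\sum_{u,v}H_{uv}(D_{uv}-\Delta_{uv}).
$$

We therefore want a process $G$ with a small expected maximum whose increments dominate $D$.

**Lemma 5.** *Assume Condition 1 with $d=n-p$. For nested candidates $k<k'$,*
$$
D_{kk'}\le2c(1+Cd^{-1/2}),\qquad 
D_{kk'}\le Cc\Big\{\log\frac{\sigma_k^2}{\sigma_{k'}^2}+\frac{k'-k}d\Big\}^{1/2}.
$$

Partition the nested list into groups as follows. The candidates with $d_k>d\ell$ form one group, and the others are grouped by the value of $\lfloor\ell^{10}A_k\rfloor$. Take independent standard normal variables $g_{\mathcal I}$, one for each group $\mathcal I$, and $g'_k$, one for each candidate. Define
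$$
G_k=\sqrt c\,\big(g_{\mathcal I}+\ell^{-1/8}g_k'\big),\qquad k\in\mathcal I. \tag{5}
$$
The law of $G$ depends only on $n$ and $p$.

**Theorem 4.** *Assume Condition 1.*

*(a) On the nested list with $d=n-p$, the selector defined by (4) and (5) has*
$$
\operatorname{Reg}\ \le\ (2+o(1))\,\frac nd\sqrt{\frac{\log\min\{d,\ n^2/d^2\}}{d}} .
$$
*It is therefore asymptotically minimax.*

*(b) Fix $\kappa$. On any list of $2\le M\le n^\kappa$ general linear restrictions with $d_v\ge d$, the selector (4) with independent $G_v\sim N(0,3c)$ has regret $O\big((n/d)\sqrt{(\log M)/d}\big)$.*

External randomness is not needed. The criteria and losses depend on the data only through the Gram matrix of $(X,y)$. The ratio $y_1/\|y\|$ is independent of that matrix and has a known continuous law, so it can generate all the random numbers in (4).

## 4 Performance of the selectors

The theorems determine when selection can be done at no asymptotic cost. The next result does not assume Condition 1.

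**Corollary 1.** *Consider the nested list along any sequence $1\le p=p(n)\le n-1$.*

*(a) The regret of RAICc tends to zero if $(n-p)^5/(n^4\log n)\to\infty$. Otherwise no sequence of penalized criteria has regret tending to zero.*

*(b) Some sequence of selectors has regret tending to zero if and only if $(n-p)^3/(n^2\log n)\to\infty$.*

The table summarizes the comparison, with $\delta\in(0,1)$ fixed in the middle column.

| Selector | Order of regret when $n-p\asymp n^\delta$ | Regret vanishes exactly when |
|---|---|---|
| RAICc | $n^{2-5\delta/2}\sqrt{\log n}$ | $n-p\gg n^{4/5}(\log n)^{1/5}$ |
| Best penalized criterion | $n^{2-5\delta/2}\sqrt{\log n}$ | $n-p\gg n^{4/5}(\log n)^{1/5}$ |
| Best selector | $n^{1-3\delta/2}\sqrt{\log n}$ | $n-p\gg n^{2/3}(\log n)^{1/3}$ |

For example, when $n-p\asymp n^{3/4}$, every penalized criterion has regret at least of order $n^{1/8}\sqrt{\log n}$. Perturbed RAICc has regret of order $n^{-1/8}\sqrt{\log n}$.

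The lower bounds also cover $p=n-1$, the value used in the main variable selection experiments of Tian et al. (2020). Taking $\delta$ small shows that, for each $\varepsilon>0$ and all large $n$, every penalized criterion has regret at least $n^{2-\varepsilon}$ there, and every selector has regret at least $n^{1-\varepsilon}$.

These are worst-case statements about differences of expected losses. Our examples have very strong signals, and their best candidates are nearly saturated. The results therefore do not conflict with the good simulated performance of RAICc at moderate signal strength, or with optimality measured by a ratio of risks.

## 5 Conclusion and future work

For nested Gaussian regressions with $n-p=n^{\delta+o(1)}$ and $0<\delta<1$, RAICc has the best order of KL regret that a deterministic penalty can deliver. A selector outside that class can reduce the regret by a factor of order $n/(n-p)$, and no selector can do more.

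We have not found the best constant among penalized criteria. When $n-p$ is bounded we have proved only lower bounds. The tuning in (5) was chosen for the asymptotic proof, and we make no claim about its behaviour in small samples. Finally, every candidate here uses the maximum likelihood variance, as in the definition of RAICc. Other variance estimates define different selection problems.

---

# Supplemental Material

Three elementary facts are used repeatedly. First,
$$
A_{k+1}-A_k=\frac{2n(n-1)}{(d_k-1)(d_k-2)(d_k-3)}\ge\frac{2n^2}{d_k^3}. \tag{S.1}
$$
In the examples of Section 2.2 we have $\nu_j\sim d$ and $\alpha_j\sim A$ uniformly in $j$, and (S.1) gives $\alpha_{j+1}-\alpha_j\ge hc/2$ for large $n$.

Second, independent integrable variables $Y_i$ satisfy
$$
E\max_j\Big|\prod_{i<j}Y_i-1\Big|\le E\prod_i(1+|Y_i-1|)-1\le\exp\Big(\sum_iE|Y_i-1|\Big)-1. \tag{S.2}
$$

Third, by Cauchy–Schwarz, a variable with polynomially bounded $L^2$ norm has a negligible integral over a negligible event.

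## A Proof of Lemma 1

Write the feasible set as $\beta^*+\operatorname{range}(B)$, where $\beta^*$ attains $\sigma_v^2$ and $B$ has $k_v$ independent columns. The entries of $e=y-X\beta^*$ are independent $N(0,\sigma_v^2)$ variables. They are uncorrelated with $XB$, and hence independent of it. The restricted fit is thus a correctly specified regression of $e$ on $XB$.

Given $XB$, its residual sum of squares is $\sigma_v^2\chi^2_{d_v}$ and is independent of the estimated coefficients. Choose $B$ so that $B^T\Sigma_0B=I$. Then $Q_v/\sigma_v^2-1$ has the law of $g^T(B^TX^TXB)^{-1}g$, with $g$ an independent standard normal vector. This is the law of $\chi^2_{k_v}/\chi^2_{d_v+1}$ with independent numerator and denominator. The distributional claims and $EZ_v=A_v$ follow.

Weighting the $\chi^2_\nu$ density by $(\nu-2)/x$ gives the $\chi^2_{\nu-2}$ density. Hence, with $\psi$ the digamma function,
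$$
E\zeta_v\xi_v=A_v\{\psi(d_v/2-1)-\psi(d_v/2)\}=-2A_v/(d_v-2).
$$

The logarithms of the chi-squared and beta variables have cumulant generating functions with second derivatives at most $\psi'(d_v/4)\le C/d_v$ on $|t|\le d_v/4$. The stated exponential bound therefore holds for $Y=\xi_v$ and for $Y=\log Z_v-E\log Z_v$. Applying $|Y|^q\le(q/et)^q(e^{tY}+e^{-tY})$ with $t=\sqrt{qd_v}$ gives $\|Y\|_q\le C\sqrt{q/d_v}$ for $q\le d_v/16$.

For the second choice of $Y$, Jensen's inequality gives $e^{E\log Z_v}\le A_v$, so
$$
\|\zeta_v\|_q\le2A_v\|e^Y-1\|_q\le2A_v\|Y\|_{2q}\|e^{|Y|}\|_{2q}\le CA_v\sqrt{q/d_v}.\qquad\square
$$

## B Proof of Theorem 1

Let $v^*$ minimize $EL_v$. Then $L_{\hat v}=J_{\hat v}+\zeta_{\hat v}\le J_{v^*}+\max_v|\zeta_v|$ and $EJ_{v^*}=EL_{v^*}$. Now use $E\max_v|\zeta_v|\le M^{1/q}\max_v\|\zeta_v\|_q$ and Lemma 1, with $q=\max(2,\log M)$. $\square$

## C Proof of Lemma 2

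Let $T_k$ be the leading $k\times k$ submatrix of $T$, and put $\tau_k=\|T_k^{-1}\|_F^2$. The fitted coefficients of candidate $k$ are $T_k^{-1}z_{\le k}$, so
$$
Q_k=\sigma_k^2+\|T_k^{-1}T_{\le k,>k}\,b_{>k}\|^2,\qquad \sigma_k^2=\sum_{i>k}b_i^2. \tag{S.3}
$$
By (2), $EL_{k_j}-m_j=\log\sigma_{k_j}^2-s_j$ is negligible. Let $w_k(z)$ be the selection probabilities, and let $W_j(z)$ be their sum over block $j$.

*Step 1: reduction to the first candidate of each block.* Fix $k_j\le k<k_{j+1}$ and write
$$
T_k=\begin{pmatrix}T_{k_j}&B\\0&D\end{pmatrix},\qquad T_{\le k,>k}\,b_{>k}=\binom{g}{g'} .
$$
Since $b_i=0$ for $k_j<i\le k$, the vector $z$ does not involve $B$. For the same reason $\sigma_k^2=\sigma_{k_j}^2$ and $Q_{k_j}=\sigma_k^2+\|T_{k_j}^{-1}g\|^2$.

The first $k_j$ coordinates of the vector in (S.3) are $T_{k_j}^{-1}(g-BD^{-1}g')$. The matrix $B$ is centred and independent of all other entries. Averaging over it and using Jensen's inequality gives
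$$
Ew_kL_k\ge Ew_k\{\log(\mathrm{RSS}_k/n)+nQ_{k_j}/\mathrm{RSS}_k\}.
$$

The function $x\mapsto\log(x/n)+nQ/x$ decreases on $(0,nQ]$ and has minimum $1+\log Q$. Since $\mathrm{RSS}_k\le\mathrm{RSS}_{k_j}$, the expression in braces is at least $L_{k_j}$ unless $\mathrm{RSS}_{k_j}>n\sigma_{k_j}^2$. That event is negligible. On it the shortfall is at most $Z_{k_j}-1-\log Z_{k_j}$, whose $L^2$ norm is polynomially bounded. Up to a negligible error, therefore,
$$
EL_{\hat k}\ge\sum_jE\,W_j(z)L_{k_j}. \tag{S.4}
$$

*Step 2: replacement of $z$ by $z^\circ$.* Form $T'$ from $T$ by replacing $T_{i,k_{j+1}}$, for each $j$ and $i\in I_j$, with
$$
e^{-s_j/2}z_i=T_{i,k_{j+1}}+\sum_{j'>j}e^{(s_{j'}-s_j)/2}\,T_{i,k_{j'+1}} .
$$
Then $z_i(T)=z_i^\circ(T')$ for $i>k_1$. Each shift is a function of unmodified entries and has mean absolute value at most $Ce^{-\ell^2/2}$. Each modified entry has a unimodal density bounded by one, so a shift by $x$ changes its law by at most $|x|$ in total variation. Conditioning on the unmodified entries shows that the total variation distance between the laws of $T$ and $T'$ is negligible.

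Define
$$
Q_j^\circ(T)=1+\|T_{k_j}^{-1}T_{\le k_j,\,k_{j+1}}\|^2,\qquad L_j^\circ(T)=s_j+\log(S_j/n)+nQ_j^\circ/S_j .
$$
Outside a negligible event, all entries of $T$ are at most $n$ in absolute value, all $S_j\ge1$, and $\tau_{k_M}\le n$. The last bound holds because $\tau_{k_M}$ is a sum of $k_M$ variables with law $1/\chi^2_{\nu_M+1}$.

When these bounds hold, $\|T'-T\|$ is negligible, and so is $\|(T'_{k_j})^{-1}-T_{k_j}^{-1}\|$ by the resolvent identity. Also $\mathrm{RSS}_{k_j}=\sum_{i\ge j}e^{s_i}S_i(T')$. It follows from (2) and (S.3) that $L_{k_j}(T)-L_j^\circ(T')$ is negligible. Moreover $L_j^\circ(T)$ and $L_j^\circ(T')$ both lie in $[-n^{10},n^{10}]$.

Both $L_{k_j}(T)$ and $L_j^\circ(T)$ have polynomially bounded $L^2$ norms. We may therefore replace $L_{k_j}(T)$ in (S.4) by $L_j^\circ(T')$ truncated to that interval, then replace $T'$ by $T$, and then remove the truncation. Each change is negligible, and the result is
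$$
\sum_jE\,W_j(z^\circ)L_j^\circ. \tag{S.5}
$$

*Step 3: integration of the remaining entries.* Let $\mathcal G$ be generated by all the $(S_j,\omega_j)$. The vector $T_{\le k_j,\,k_{j+1}}$ is standard normal and independent of $(\mathcal G,T_{k_j})$. Hence
$$
P_j:=E(Q_j^\circ\mid\mathcal G)=1+E(\tau_{k_j}\mid\mathcal G).
$$
For $j<M$, put $D_j=T_{I_j,I_j}$ and $B_j=T_{\le k_j,I_j}$. Block inversion gives
$$
\tau_{k_{j+1}}=\tau_{k_j}+\|T_{k_j}^{-1}B_jD_j^{-1}\|_F^2+\|D_j^{-1}\|_F^2 .
$$
Given $\mathcal G$, the three matrices are independent and $B_j$ has independent standard normal entries. Thus
$$
P_{j+1}=P_jF_j,\qquad F_j=1+E(\|D_j^{-1}\|_F^2\mid S_j,\omega_j).
$$
The $F_j$ are independent, $P_1$ is nonrandom, and $EP_j=(n-1)/(\nu_j-1)$. Therefore $nP_j/S_j=\alpha_j\Pi_j\rho_j$. Substituting in (S.5) proves (c). Part (b) follows from conditional Jensen and Lemma 1, since $nQ_j^\circ/S_j$ has the law of $Z_{k_j}$.

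For (a), write $D_j=\begin{pmatrix}D'&t\\0&x\end{pmatrix}$, where $x^2\sim\chi^2_{\nu_j-h+1}$ and $S_j=\|t\|^2+x^2$. Put $f_j=1+E\|D'^{-1}\|_F^2=1+(h-1)/(\nu_j-h)$. Then $F_j=f_j+1/S_j+\varphi_j$ with
$$
\varphi_j=\frac1{x^2}-\frac1{S_j}+\frac{E(\|D'^{-1}t\|^2\mid t)}{x^2}\ge0,
$$
and
$$
E\varphi_j=\frac{f_j}{\nu_j-h-1}-\frac1{\nu_j-2}\le\frac{C(h-1)}{d^2}.\qquad\square
$$

## D Proof of Theorem 2

Almost surely $\mathrm{RSS}_k$ is strictly decreasing in $k$ and the criterion has no ties. Replacing $a_k$ by $\min_{k'\ge k}a_{k'}$ does not change the selected model, so we assume that $a_k$ is nondecreasing.

In any example of Section 2.2, let $b_{k_1}\to\infty$. The losses and criteria for $k\ge k_1$ do not change, while the criteria for $k<k_1$ diverge. All losses are at least $1+\log\sigma_0^2$. By Fatou's lemma, the regret is at least the left side of (3) for the criterion restricted to $k\ge k_1$. This restricted rule satisfies the hypothesis of Lemma 2(c).

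Let $\Phi_j$ be the minimum of the criterion over block $j$, computed from $z^\circ$. For $k$ in that block, put $S_{j,k}=\sum_{k<i\le k_{j+1}}T_{i,k_{j+1}}^2\sim\chi^2_{d_k}$. Outside a negligible event, and up to a negligible error,
$$
\Phi_j=s_j+\min_k(a_k+\log S_{j,k}).
$$
Since $d_k\ge3$ and $a_k$ is nondecreasing, chi-squared tail bounds give
$$
-\ell^2\le\Phi_j-(s_j+a_{k_j}+\log d)\le1 \tag{S.6}
$$
outside a negligible event.

Take
$$
h=\lceil\ell^3\max(\sqrt d,1/c)\rceil,\qquad M=\lfloor d/(h\ell^2)\rfloor,\qquad k_j=n-d-(M-j)h .
$$
Then $\log M\sim\log\min(\sqrt d,A)$, and $h/d$ is bounded by a negative power of $n$. We distinguish three cases according to the increments $a_{k_{j+1}}-a_{k_j}$, $j<M$.

*Case 1: some increment is less than $4\ell^2$.* Apply Lemma 2 to those two indices alone, with $s_1=6\ell^2$ and $s_2=0$. By (S.6) the second block is chosen outside a negligible event. Since $E\Pi_2\rho_2=1$, the regret is at least
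$$
m_2-m_1-o(1)\ge hc/2-6\ell^2-O(1)\ge hc/4\ge\ell^3A/(2\sqrt d).
$$
This exceeds the claimed bound.

*Case 2: some increment exceeds $2n^2$.* Use those two indices with $s_1=n^2$ and $s_2=0$. Now the first block is chosen outside a negligible event. The regret is at least $m_1-m_2-o(1)\ge n^2/2$, which again suffices.

*Case 3: all increments lie in $[4\ell^2,2n^2]$.* Normalize the penalty by $a_{k_1}=0$, and set
$$
s_j=-\min_{k_j\le k<k_{j+1}}(a_k+\log d_k)\quad(j<M),\qquad s_M=-a_{k_M}-\log d+2\ell^2 .
$$
For $j<M$, $s_j$ is within $\log2$ of $-a_{k_j}-\log d$. Hence (2) holds. By (S.6), $\Phi_M\ge\ell^2$ and $\Phi_1\le2$, so the last block is chosen only on a negligible event.

For $j<M$ we have $S_j-S_{j,k}\sim\chi^2_{k-k_j}$ with $k-k_j<h$. Outside a negligible event, uniformly in $j<M$ and $k$,
$$
\Big|\log\frac{S_j}{\nu_j}-\log\frac{S_{j,k}}{d_k}\Big|
\le\Big|\frac{S_j-S_{j,k}}{S_{j,k}}-\frac{k-k_j}{d_k}\Big|
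\le\frac{C\ell^2\sqrt h}{d}=o(d^{-1/2}).
$$
Since $E\log(S_j/\nu_j)=O(1/d)$, this gives $\Phi_j=\eta_j+o(d^{-1/2})$. Consequently
$$
\eta_{\hat\jmath}\le\min_{j<M}\eta_j+o(d^{-1/2}).
$$

Outside a further negligible event all $\rho_j\le2$, and then
$$
\Pi_j\rho_j-1\ge\log\rho_j-2|\Pi_j-1|\ge-\eta_j-C/d-2|\Pi_j-1| .
$$
By (S.2) and Lemma 2(a), $E\max_j|\Pi_j-1|\le CM(d^{-3/2}+h/d^2)=o(d^{-1/2})$. Lemma 1 gives $E\max_j|\eta_j|\le C\sqrt{\ell/d}$. Using $m_{\hat\jmath}\ge\min_jm_j$ and $\alpha_j\sim A\to\infty$ in (3), we obtain
$$
\operatorname{Reg}\ge A\,E\max_{j<M}(-\eta_j)-o\big(A\sqrt{\ell/d}\big).
$$

Cramér's moderate deviation theorem for chi-squared variables gives $P(\eta_j\le-x\sqrt{2/d})=e^{-(1+o(1))x^2/2}$ for $x\asymp\sqrt\ell$. Take $x^2=2(1-\varepsilon)\log M$. By independence, one of these $M-1$ events occurs with probability tending to one. The negative part of the maximum is at most $|\eta_1|$. Letting $\varepsilon\downarrow0$ gives
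$$
E\max_{j<M}(-\eta_j)\ge(2-o(1))\sqrt{(\log M)/d}.\qquad\square
$$

## E Proof of Lemma 3

The Cholesky factor of $(X,y)^T(X,y)$ is sufficient, and for each $\Gamma$ the losses are functions of it. A selector can therefore be represented by a measurable map $w$ from Cholesky factors to probability vectors. These maps form a weak\* compact convex subset of $L^\infty$. Each $L_k$ is integrable, so the risk $\sum_kEw_kL_k$ is affine and weak\* continuous in $w$.

Let $\mathcal W$ consist of the $w$ that vanish for $k<k_1$ and satisfy the asserted inequality for every $\Gamma$. This set is compact and convex.

To see that $\mathcal W$ is nonempty, apply the given selector to $(X,y+tX_{k_1})$, where $X_{k_1}$ is column $k_1$ of $X$. Call the resulting map $w^{(t)}$. For the shifted data the losses with $k\ge k_1$ are unchanged. Those with $k<k_1$ are at least $\Lambda_t=1+\log\sigma_{k_1-1}^2(t)$, where $\sigma_{k_1-1}^2(t)$ is the residual variance under the shifted law, and $\Lambda_t\to\infty$. Hence, for each $\Gamma$,
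$$
\sum_{k\ge k_1}Ew_k^{(t)}L_k+\Lambda_t\sum_{k<k_1}Ew_k^{(t)}\le\min_{k\ge k_1}EL_k+r_0 .
$$
The first sum is bounded uniformly in $t$. Every weak\* cluster point as $t\to\infty$ therefore belongs to $\mathcal W$.

Consider the transformations $(X,y)\mapsto(XB,\,y+X\gamma)$, where $B$ is upper triangular with positive diagonal and $\gamma_i=0$ for $i>k_1$. They form a group of upper triangular matrices, which is solvable. When $\Gamma$ is transformed along with the data, the losses with $k\ge k_1$ are unchanged. The group thus acts on $\mathcal W$ by weak\* continuous affine maps.

By the Markov–Kakutani theorem, commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point. Applying it successively along the derived series gives an element of $\mathcal W$ fixed by the whole group.

The group acts freely on Cholesky factors by right multiplication, and its orbits are labelled by $(z_i)_{i>k_1}$. By Fubini's theorem, the fixed element agrees almost everywhere with a function of these coordinates (see also Lehmann and Romano, 2005, Theorem 6.5.1). $\square$

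## F Proof of Theorem 3

By Lemma 3 it suffices to treat selectors covered by Lemma 2(c). Take
$$
h=\lceil100\ell^2/c\rceil,\qquad M=\lfloor d/(h\ell^2)\rfloor,\qquad k_j=n-d-(M-j)h,
$$
so that $\log M\sim\log\min(d,A)$. Put $\theta_j=2/(\nu_j-2)$ and $c_j=\alpha_j\theta_j\sim c$. Give the $m_j$ independent $N(0,c_j)$ priors. This determines the $s_j$.

Outside a negligible event, $\max_j|m_j|\le\ell\sqrt c$. Since $hc\ge\max(100\ell^2,c)\ge10\ell\sqrt c$, we then have
$$
s_j-s_{j+1}\ge hc/2-2\ell\sqrt c-1\ge\ell^2,
$$
and (2) holds. Up to a negligible error, the regret is therefore at least the prior mean of the right side of (3).

Observing $z^\circ$ is equivalent to observing all pairs $(m_j+\eta_j,\omega_j)$. Let a bar denote a posterior mean. The blocks remain independent under the posterior, so the posterior loss of block $j$ is
$$
\bar m_j+\bar\eta_j+\alpha_j(\bar\Pi_j\bar\rho_j-1),\qquad \bar\Pi_j=\prod_{i<j}\bar F_i/EF_i. \tag{S.7}
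$$

We claim that
$$
\bar\rho_j\ge u_j:=1-(\bar m_j+\theta_j)/\alpha_j. \tag{S.8}
$$
Weighting by $\rho_j$ changes the law of $S_j$ to $\chi^2_{\nu_j-2}$. This is the law of $S_j$ times an independent $\mathrm{Beta}((\nu_j-2)/2,1)$ variable. That variable can be written as $e^{-V}$, with $V$ exponential of mean $\theta_j$. For bounded measurable $\phi\ge0$, a shift of the normal prior gives
$$
\begin{aligned}
E\rho_j\phi(m_j+\eta_j)&=E\phi(m_j+\eta_j-V)\\
&=E\,\phi(m_j+\eta_j)\exp\{-Vm_j/c_j-V^2/(2c_j)\}\\
&\ge E\,\phi(m_j+\eta_j)\{1-\theta_jm_j/c_j-\theta_j^2/c_j\}.
\end{aligned}
$$
Since $c_j=\alpha_j\theta_j$ and $\omega_j$ is independent of $(m_j,S_j)$, this proves (S.8).

Substituting (S.8) in (S.7) cancels $\bar m_j$. Every block has posterior loss at least
$$
\bar\eta_j-\theta_j-\alpha_j|u_j|\,|\bar\Pi_j-1|. \tag{S.9}
$$
We show that the expected maximum over $j$ of the absolute value of each term is $o(\sqrt c)$. For the first two, $E\max_j|\bar\eta_j|\le C\sqrt{\ell/d}$ and $\theta_j\le C/d$.

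For the third, $E\bar\rho_j=1$ and (S.8) give
$$
E|\bar\rho_j-1|=2E(1-\bar\rho_j)_+\le C\sqrt c/A .
$$
Hence $E|\bar F_j-EF_j|\le C\{\sqrt c/(Ad)+(h-1)/d^2\}$. By (S.2),
$$
A\,E\max_j|\bar\Pi_j-1|\le C\Big\{\frac{M\sqrt c}d+\frac{cM(h-1)}d\Big\}\le\frac{C\sqrt c}\ell .
$$
The last step uses $Mh/d\le\ell^{-2}$, together with the fact that $h>1$ implies $c<100\ell^2$. The event $\max_j|u_j|>2$ is negligible by Markov's inequality, because $\|\bar m_j\|_q\le\|m_j\|_q$ for every $q\ge1$ and $\sqrt c/A$ is bounded by a negative power of $n$. This controls the third term.

We conclude that
$$
\operatorname{Reg}\ge-E\min_jm_j-o(\sqrt c)=(1-o(1))\sqrt{2c\log M},
$$
which is the stated bound. $\square$

## G Proof of Lemma 4

Let $M$ be the length of the list, and put $f(a)=-\lambda\log\sum_ve^{-a_v/\lambda}$. Then $\nabla f=\pi$ and $\min_va_v-\lambda\log M\le f(a)\le\min_va_v$. The Hessian satisfies
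$$
x^T(\nabla^2f)x'=-\frac1{2\lambda}\sum_{u,v}\pi_u\pi_v(x_u-x_v)(x'_u-x'_v). \tag{S.10}
$$
Given the data, the selection probabilities are $w(J)$, where
$$
w(a)=\int_0^1E\,\pi(ta+\sqrt{1-t^2}\,G)\,dt .
$$
Adding a constant to every coordinate of $a$ leaves $w(a)$ unchanged. By (1), the quantity to be bounded is
$$
E\big[w(\mu+\xi)^T(\mu+\xi+\zeta)\big]. \tag{S.11}
$$

Gaussian integration by parts gives
$$
\frac d{dt}Ef(t\mu+\sqrt{1-t^2}\,G)=\mu^TE\nabla f-t\operatorname{tr}\{\operatorname{Cov}(G)\,E\nabla^2f\},
$$
with the derivatives of $f$ evaluated at $t\mu+\sqrt{1-t^2}\,G$. Integrate over $t$, and use (S.10), $\min_v\mu_v=0$ and the symmetry of $G$. This yields
$$
\mu^Tw(\mu)+\sum_{u,v}H_{uv}\Delta_{uv}=f(\mu)-Ef(G)\le E\max_vG_v+\kappa\sqrt c. \tag{S.12}
$$
Both terms on the left are nonnegative.

We now treat the three parts of (S.11), writing $|\cdot|_\infty$ for the largest absolute coordinate. By Lemma 1, the $L^4$ norms of $|\xi|_\infty$ and $|\zeta|_\infty/A$ are $O(\sqrt{\ell/d})$.

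*The part containing $\mu$.* We have $w_v(\mu+\xi)\le e^{2|\xi|_\infty/\lambda}w_v(\mu)$. Put $t_0=\sqrt{d\ell}$, so that $\lambda t_0=\sqrt{2A/\ell}$. Jensen's inequality and Lemma 1 give
$$
Ee^{2|\xi|_\infty/\lambda}\le(2Me^{C\ell})^{2/(\lambda t_0)}=1+o(1).
$$
Since $\mu\ge0$, this part is at most $(1+o(1))\mu^Tw(\mu)$.

*The part containing $\xi$.* This is at most $E|\xi|_\infty=o(\sqrt c)$.

*The part containing $\zeta$.* The second derivative of $x\mapsto\zeta^T\pi(a+x\xi)$ is $\lambda^{-2}$ times a mixed third central moment under $\pi$. It is bounded by $8|\zeta|_\infty|\xi|_\infty^2/\lambda^2$. Taylor's theorem, $E\zeta=0$ and (S.10) now give
$$
E\,\zeta^Tw(\mu+\xi)=\sum_{u,v}H_{uv}D_{uv}+O\big(A(\ell/d)^{3/2}\lambda^{-2}\big).
$$
The remainder is $O(\ell^{7/2}d^{-1/2})$. This is $o(\sqrt c)$, because $A$ grows like a positive power of $n$.

Adding the three bounds and applying (S.12) proves the lemma. $\square$

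## H Proof of Lemma 5

An upper triangular change of predictors preserves the nested list, so we may take $\Sigma_0=I$. By (S.3), $Q_k$ and $\tau_k$ depend only on the first $k$ rows of $T$. Each $z_i$ depends only on row $i$. Hence $(Q_k,\tau_k)$, $\mathrm{RSS}_k-\mathrm{RSS}_{k'}$ and $\mathrm{RSS}_{k'}$ are independent. In particular $E(Z_k\mid\mathrm{RSS}_{k'})$ is decreasing in $\mathrm{RSS}_{k'}$, and so
$$
\operatorname{Cov}(Z_k,\xi_{k'})\le0,\qquad \operatorname{Cov}(\tau_k,\xi_{k'})=0. \tag{S.13}
$$

To bound the other cross covariance, let $\mathcal L=\sum_{i,j}(\partial_{ij}^2-W_{ij}\partial_{ij})$ be the Ornstein–Uhlenbeck generator for the standard Gaussian matrix $W=(X,\epsilon/\sigma_0)$. If $B$ has $q$ orthonormal columns and $K=B^TW^TWB$, direct differentiation gives
$$
\mathcal L\log\det K=2(n-q-1)\operatorname{tr}K^{-1}-2q .
$$
Up to an additive constant, $\xi_k=\log\det K_+-\log\det K$. Here $K$ is the Gram matrix of the first $k$ predictors, and $K_+$ also includes the standardized population residual of candidate $k$. Block inversion gives $\operatorname{tr}K^{-1}=\tau_k$ and $\operatorname{tr}K_+^{-1}=\tau_k+Z_k/n$. Therefore
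$$
\tfrac12\mathcal L\xi_k=(d_k-2)Z_k/n-\tau_k-1 .
$$

The generator is symmetric, so $E\xi_k\mathcal L\xi_{k'}=E\xi_{k'}\mathcal L\xi_k$. To justify this despite the singularities, replace each $\log\det K$ by $\log\det(K+\varepsilon I)$. For $0<\varepsilon\le1$ this function is bounded in absolute value by $|\log\det K|+\log\det(K+I)$, and its image under $\mathcal L$ by $Cn(1+\operatorname{tr}K^{-1})$. Both bounds are square integrable for large $n$, so dominated convergence applies.

Combining symmetry with (S.13) gives
$$
(d_{k'}-2)\operatorname{Cov}(Z_{k'},\xi_k)\le n\operatorname{Cov}(\tau_{k'},\xi_k).
$$
With $\nu=d_{k'}>3$, diagonal entries $i$ and $j$ of $(T_{k'}^TT_{k'})^{-1}$ have covariance
$$
\frac{2+2(\nu-1)\mathbf 1\{i=j\}}{\nu(\nu-1)^2(\nu-3)}
$$
(von Rosen, 1988). Summing gives $\operatorname{Var}\tau_{k'}\le Cn^2/d^4$. By Cauchy–Schwarz, $\operatorname{Cov}(Z_{k'},\xi_k)\le Cc\,d^{-1/2}$. By Lemma 1, the two remaining terms of $D_{kk'}$, namely $-E\zeta_k\xi_k$ and $-E\zeta_{k'}\xi_{k'}$, are each at most $c(1+C/d)$. This proves the first bound.

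For the second, put $Y_k=\mathrm{RSS}_k/(d_k\sigma_k^2)$. Lemma 1 and $|e^x-1-x|\le x^2e^{|x|}$ give $\|\xi_k-(Y_k-1)\|_2\le C/d$. Since $\operatorname{Cov}(\mathrm{RSS}_k,\mathrm{RSS}_{k'})=2d_{k'}\sigma_{k'}^4$,
$$
\operatorname{Var}(Y_k-Y_{k'})=\frac2{d_{k'}}-\frac2{d_k}+\frac4{d_k}\Big(1-\frac{\sigma_{k'}^2}{\sigma_k^2}\Big)
\le\frac4d\Big\{\frac{k'-k}d+\log\frac{\sigma_k^2}{\sigma_{k'}^2}\Big\}.
$$
The approximation error $C/d$ is absorbed because $k'-k\ge1$. Cauchy–Schwarz and $\|\zeta_k-\zeta_{k'}\|_2\le CA/\sqrt d$ complete the proof. $\square$

## I Proof of Theorem 4

*(a)* There are at most $2+\min(d\ell,\ell^{10}A_p)$ groups. The expected maximum of $N$ standard normal variables is at most $\sqrt{2\log N}$, so (5) gives
$$
E\max_kG_k\le(1+o(1))\sqrt{2c\log\min(d,A)} .
$$
By Lemma 4 it remains to show that $\sum_{k,k'}H_{kk'}(D_{kk'}-\Delta_{kk'})\le o(\sqrt c)$. Let $k<k'$ and let $n$ be large.

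If $k$ and $k'$ are in different groups, then $\Delta_{kk'}=2c(1+\ell^{-1/4})$. This exceeds $D_{kk'}$ by the first bound of Lemma 5.

Within a group, $\Delta_{kk'}=2c\ell^{-1/4}$. In the group with $d_k>d\ell$, Lemma 1 and Cauchy–Schwarz give $D_{kk'}\le Cc\ell^{-3}\le\Delta_{kk'}$.

In any other group, (S.1) gives $(k'-k)c\ell^{-3}\le A_{k'}-A_k\le\ell^{-10}$. The existence of such a pair therefore implies
$$
c\le\ell^{-7},\qquad (k'-k)/d\le1/A. \tag{S.14}
$$
If $\log(\sigma_k^2/\sigma_{k'}^2)\le1/\ell$, the second bound of Lemma 5 gives $D_{kk'}\le Cc\ell^{-1/2}\le\Delta_{kk'}$.

Call the remaining pairs exceptional. For such a pair, Lemma 1 gives
$$
\mu_k\ge\mu_k-\mu_{k'}\ge\log(\sigma_k^2/\sigma_{k'}^2)-(A_{k'}-A_k)\ge1/(2\ell).
$$
By (S.14), $\lambda\le\ell^{-9/2}$, and outside a negligible event $|G|_\infty\le\ell\sqrt c\le\ell^{-5/2}$. Comparing $k$ with a candidate for which $\mu_v=0$, we find for $t\ge1/\ell$ that
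$$
\pi_k(t\mu+\sqrt{1-t^2}\,G)\le\exp\{-(t\mu_k-2|G|_\infty)/\lambda\}\le\exp(-\ell^{5/2}/4).
$$
Thus the range $t\ge1/\ell$ contributes negligibly to the sum of $H_{kk'}$ over exceptional pairs. The range $t<1/\ell$ contributes at most $1/(4\lambda\ell^2)$, even when summed over all pairs. Since $D_{kk'}\le Cc$, the exceptional pairs add at most $O(c/(\lambda\ell^2))=O(\sqrt c/\ell)$. This proves the bound, and Theorem 3 gives minimaxity.

*(b)* The distributions in Lemma 1 give $\operatorname{Var}\xi_v=\psi'(d_v/2)\le(2+o(1))/d$ and
$$
\frac{EZ_v^2}{A_v^2}\le\frac{d_v-2}{d_v-4}\cdot\frac{d_v-1}{d_v-3}.
$$
Hence $\operatorname{Var}Z_v\le(4+o(1))A^2/d$. By Cauchy–Schwarz, for $u\ne v$ and large $n$,
$$
D_{uv}\le(4\sqrt2+o(1))c<6c=\Delta_{uv}.
$$
Now apply Lemma 4 with $E\max_vG_v\le\sqrt{6c\log M}$. $\square$

## J Proof of Corollary 1

Sufficiency in (a) follows from Theorem 1 with $d=n-p$ and $M\le n$. If the condition fails, then along a subsequence $n-p\le d:=\lceil Kn^{4/5}\ell^{1/5}\rceil$ for some constant $K>0$. Theorem 2, applied with this $d$, bounds the regret of every penalized criterion away from zero along that subsequence.

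Necessity in (b) follows in the same way from Theorem 3, with $d=\lceil Kn^{2/3}\ell^{1/3}\rceil$. For sufficiency, every subsequence has a further subsequence along which $\log(n-p)/\log n\to\delta\in[2/3,1]$. Along it, the infimum of the regret tends to zero by Theorem 4(a) if $\delta<1$, and by Theorem 1 if $\delta=1$. $\square$
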